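\documentclass[onecolumn,11pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for the LMMSE Output SINR
with a Bounded Variance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kammoun, Kharouf, Hachem and Najim proved that the Signal to Interference plus
Noise Ratio (SINR) of the Linear Minimum Mean Squared Error (LMMSE) estimator
has Gaussian fluctuations when the two dimensions of the channel matrix grow
proportionally. In their model, i.i.d.\ centered proper complex variables are
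weighted by a bounded variance profile, subject to two nondegeneracy
conditions. We give a short, self-contained proof of this theorem. A single
estimate on the diagonal of a slightly deformed resolvent yields both the
centering and the variance, and the Gaussian limit then follows from a Taylor
expansion. The proof uses four moments of the entries instead of eight.
\end{abstract}

\begin{IEEEkeywords}
Central Limit Theorem, LMMSE, Random Matrix Theory, Stein's Method, Variance
Profile.
\end{IEEEkeywords}

\section{Introduction}

Suppose that a receiver observes ${\bf r}={\bs\Sigma}{\bf s}+{\bf n}\in\CC^N$,
where ${\bf s}=[s_0,\ldots,s_K]^\T$ consists of uncorrelated symbols of unit
power, and ${\bf n}$ is an independent white noise of variance $\rho>0$. Let
${\bf y}$ be the column of ${\bs\Sigma}$ that carries $s_0$, so that
${\bs\Sigma}=[{\bf y}\ {\bf Y}]$. The LMMSE estimator of $s_0$ achieves the SINR
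\[
\beta_K={\bf y}^*({\bf YY}^*+\rho{\bf I}_N)^{-1}{\bf y}.
\]
We study $\beta_K$ for the random channel
\begin{equation}\label{eq-model}
{\bs\Sigma}=\Big[\frac{\sigma_{nk}}{\sqrt K}\,W_{nk}\Big]_{n=1,\,k=0}^{N,\,K},
\end{equation}
where the $W_{nk}$ are i.i.d.\ and the real weights $\sigma_{nk}$ may depend on
$K$. Throughout, $N=N(K)$, and the ratio $N/K$ stays bounded away from $0$ and
$\infty$. Neither this ratio nor the variance profile $(\sigma_{nk}^2)$ has to
converge.

Under moment, boundedness and nondegeneracy assumptions recalled in Section
\ref{sec-first}, Kammoun, Kharouf, Hachem and Najim \cite[Theorem 3]{KKHN}
established a Central Limit Theorem (CLT) for
$\sqrt K(\beta_K-\overline\beta_K)/\Theta_K$, with explicit deterministic
$\overline\beta_K$ and $\Theta_K$. The purpose of this paper is to prove their
theorem by a shorter and more elementary argument.

\subsection*{About the literature.}

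The CLT was obtained for a constant profile in \cite{TZ}, and for users with
unequal powers in \cite{PGZ}. Model \eqref{eq-model} also covers multi-antenna
and multi-carrier systems, and the only proof we know at this level of
generality is that of \cite{KKHN}. It uses the martingale CLT, Burkholder's
inequality, and the boundedness of triangular truncation in a Schatten norm.
The variance is identified through an approximate system of $K+1$ equations
for traces that contain two resolvents. Three further estimates are imported
from \cite{HLN08}, which builds on \cite{HLN07}: the bias of the resolvent,
the variance of its weighted traces, and a bound on the inverse of that system.

More recently, Louart \cite{Lou} obtained quantitative approximations of
traces with one or two resolvents, for a much wider class of real matrices
with independent columns; see also \cite{SD} for columns with a common
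covariance. One could adapt the results of \cite{Lou} to complex entries and
combine them with a CLT for quadratic forms such as \cite{BGK,PS}. That route
goes through a fixed point theory with a matrix-valued spectral parameter,
holomorphic dependence on this parameter, and Cauchy's formula. None of the
results listed so far is used below.

\subsection*{Principle of the approach.}

As in \cite{KKHN}, we condition on ${\bf Y}$, which makes $\beta_K$ a quadratic
form in independent variables. The simplification comes from three
observations.
\begin{itemize}
\item A diagonal entry of the resolvent is the reciprocal of a variable
$\zeta\ge1$, and the arithmetic and harmonic means of such a variable differ
by at most $\var\zeta$. The expected diagonal therefore solves the
deterministic equations up to $\OO(1/K)$. These equations are stable by a
maximum principle.
\item The same estimates hold when the noise covariance is deformed by a
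diagonal matrix of size $K^{-1/2}$, since this only rescales the profile. One
difference quotient then gives the variance. No equation for a product of
resolvents is needed, and no deformed equation has to be solved.
\item Averaging over one coordinate of ${\bf y}$ while all the others are held
fixed does not order the coordinates, so no triangular matrix appears in the
Gaussian approximation.
\end{itemize}

The individual devices have precedents. Obtaining a product of resolvents from
an additive deformation is a known idea \cite{WCDS,Lou}. The symmetric form of
the equations and the matrix ${\bf F}$ below come from \cite{AjEK,AlEK}. Our
maximum principle is a quantitative version of the uniqueness argument for
standard interference functions \cite{Yat}. The variance bound follows the
usual column-removal scheme, as in \cite{HLN08,Shc}. The Gaussian step is
Stein's method in Tikhomirov's form \cite{Tik}; for Stein's method applied to
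quadratic forms, see \cite{Cha,CR,PS}. Our contribution is to reduce the whole
theorem to the three short lemmas of Section \ref{sec-prelim}, which we prove
in full. The outside results needed for the theorem are the Efron--Stein
inequality, L\'evy's continuity theorem and, only to define
$\overline\beta_K$ and $\Theta_K$, Brouwer's fixed point theorem.

\subsection*{Paper organization.}

Section \ref{sec-first} contains the assumptions and the definition of
$\overline\beta_K$. The CLT is stated in Section \ref{sec-clt} and proved in
Section \ref{sec-proof}. The three lemmas are proved in the Appendix.

\subsection*{Notations.}

We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbol
$\|\cdot\|_\infty$ stands for the max norm of a vector and for the induced
(maximum row sum) norm of a matrix. Reciprocals of vectors and inequalities
between vectors are understood entrywise, and ${\bf 1}$ is the all-ones vector.
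Positive constants $c,C$ may vary from one occurrence to the next. They depend
only on the bounds on $N/K$ and on the numbers $\kappa$ and
$\sigma_{\max}^2/\rho$ introduced below. A term $\OO(x)$ is a scalar or a
vector whose entries are bounded by $Cx$ in modulus.

\section{First Order Quantities: The Deterministic Approximation}
\label{sec-first}

For $0\le k\le K$, set ${\bf D}_k^{1/2}=\diag(\sigma_{1k},\ldots,\sigma_{Nk})$
and let ${\bf D}_k$ be its square. We work under the following assumptions.

\medskip\noindent{\bf A1.} The $W_{nk}$ are independent copies of a complex
variable $W$ such that $\EE W=\EE W^2=0$, $\EE|W|^2=1$ and
$\kappa=\EE|W|^4<\infty$.

\medskip\noindent{\bf A2.} For some finite $\sigma_{\max}$, we have
$|\sigma_{nk}|\le\sigma_{\max}$ for all $n$, $k$ and $K$.

\medskip\noindent{\bf A3.} $\liminf_K\frac1K\tr{\bf D}_0>0$.

\medskip\noindent{\bf A4.} Either $\kappa>1$, or
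$\liminf_K\frac1{K^2}\sum_{k=1}^K\tr{\bf D}_0{\bf D}_k>0$.

\medskip
\begin{remark}
These conditions are implied by those of \cite{KKHN}, where {\bf A1} includes
$\EE|W|^8<\infty$ and {\bf A3} is imposed uniformly on
${\bf D}_0,\ldots,{\bf D}_K$. An extension to $4+\epsilon$ moments is mentioned
in \cite[Remark 1]{KKHN}.
\end{remark}
\medskip

Let ${\bf V}=[\sigma_{nk}^2/K]_{n=1,\,k=1}^{N,\,K}$ be the matrix of the
variances of the entries of ${\bf Y}$. We show in Section \ref{sec-prelim} that
the system
\begin{equation}\label{eq-system}
1/{\bf t}=\rho({\bf 1}+{\bf V}\tilde{\bf t}),\qquad
1/\tilde{\bf t}=\rho({\bf 1}+{\bf V}^\T{\bf t})
\end{equation}
has exactly one solution $({\bf t},\tilde{\bf t})\in\RR^N\times\RR^K$ with
positive entries. Put ${\bf T}=\diag({\bf t})$ and
$\widetilde{\bf T}=\diag(\tilde{\bf t})$. By uniqueness, these are the matrices
called ${\bf T}(-\rho)$ and $\widetilde{\bf T}(-\rho)$ in \cite{KKHN}. The SINR
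will be centered at
\[
\overline\beta_K=\frac1K\tr{\bf D}_0{\bf T}.
\]

\section{Second Order Result: The Central Limit Theorem}
\label{sec-clt}

Define two $K\times K$ matrices and a vector of $\RR^K$ by
\begin{gather*}
{\bs\Delta}=\diag\Big(\big(1+\tfrac1K\tr{\bf D}_\ell{\bf T}\big)^2;\
1\le\ell\le K\Big),\\
{\bf A}={\bs\Delta}^{-1}
\Big[\tfrac1{K^2}\tr{\bf D}_\ell{\bf D}_k{\bf T}^2\Big]_{\ell,k=1}^K,\qquad
{\bf g}=\Big[\tfrac1K\tr{\bf D}_0{\bf D}_k{\bf T}^2\Big]_{k=1}^K .
\end{gather*}

\begin{theorem}\label{th-clt}
Assume {\bf A1}--{\bf A4}, with $N/K$ bounded away from $0$ and $\infty$.
\begin{enumerate}
\item\label{th-bounds} The matrix ${\bf I}_K-{\bf A}$ is invertible, and
\[
\Theta_K^2=\frac1K{\bf g}^\T({\bf I}_K-{\bf A})^{-1}{\bs\Delta}^{-1}{\bf g}
+\frac{\kappa-1}K\tr{\bf D}_0^2{\bf T}^2
\]
satisfies $0<\liminf_K\Theta_K^2\le\limsup_K\Theta_K^2<\infty$. This part
involves $W$ only through the number $\kappa\in[1,\infty)$.
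\item\label{th-cvg} As $K\to\infty$,
\[
\frac{\sqrt K}{\Theta_K}\big(\beta_K-\overline\beta_K\big)\longrightarrow
{\mathcal N}(0,1)\quad\text{in distribution.}
\]
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{th-clt}}
\label{sec-proof}

\subsection{Preliminaries}
\label{sec-prelim}

Replacing $(\sigma_{nk}^2,\rho)$ by $(\sigma_{nk}^2/\rho,1)$ multiplies the
solutions of \eqref{eq-system} by $\rho$. It changes neither $\beta_K$ nor the
products ${\bf D}_k{\bf T}$, which determine $\overline\beta_K$, ${\bf A}$ and
$\Theta_K^2$. \emph{We therefore take $\rho=1$ from now on.} System
\eqref{eq-system} becomes
\begin{equation}\label{eq-m}
1/{\bf m}={\bf 1}+{\bf Sm},\qquad\text{where}\quad
{\bf m}=\begin{bmatrix}{\bf t}\\ \tilde{\bf t}\end{bmatrix},\quad
{\bf S}=\begin{bmatrix}{\bf 0}&{\bf V}\\ {\bf V}^\T&{\bf 0}\end{bmatrix}.
\end{equation}
The continuous map ${\bf x}\mapsto1/({\bf 1}+{\bf Sx})$ sends $[0,1]^{N+K}$
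into itself, so a positive solution exists. Since $\|{\bf S}\|_\infty\le C$,
every positive solution satisfies $c\le m_i\le1$. Fix one, and set
\[
{\bf M}=\diag({\bf m}),\qquad {\bf P}={\bf TV}\widetilde{\bf T},\qquad
{\bf F}={\bf MSM}=\begin{bmatrix}{\bf 0}&{\bf P}\\ {\bf P}^\T&{\bf 0}\end{bmatrix}.
\]
The matrix ${\bf F}$ is symmetric with nonnegative entries, and by \eqref{eq-m}
its $i$th row sums to $1-m_i$. Hence
\begin{equation}\label{eq-gap}
\|{\bf P}\|=\|{\bf F}\|\le\|{\bf F}\|_\infty\le1-c.
\end{equation}
It follows that
${\bf J}={\bf M}^{-2}+{\bf S}={\bf M}^{-1}({\bf I}+{\bf F}){\bf M}^{-1}$ is
invertible, with $\|{\bf J}^{-1}\|_\infty\le C$. By block inversion, the upper
left $N\times N$ block of ${\bf J}^{-1}$ is
\[
{\bf L}={\bf T}({\bf I}-{\bf PP}^\T)^{-1}{\bf T}.
\]

The first lemma describes the approximate solutions of \eqref{eq-m}. Its case
${\bf e}={\bf 0}$ shows that ${\bf m}$ is unique.

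\begin{lemma}\label{lm-stab}
If ${\bf x}\in(0,1]^{N+K}$ satisfies $1/{\bf x}={\bf 1}+{\bf Sx}+{\bf e}$ with
$\|{\bf e}\|_\infty\le1$, then
\[
{\bf x}={\bf m}-{\bf J}^{-1}{\bf e}+\OO(\|{\bf e}\|_\infty^2).
\]
\end{lemma}

The second lemma provides such an approximate solution. Let ${\bf q}\in\RR^N$
be the diagonal of ${\bf Q}=({\bf YY}^*+{\bf I})^{-1}$, and let
$\tilde{\bf q}\in\RR^K$ be the diagonal of $({\bf Y}^*{\bf Y}+{\bf I})^{-1}$.

\begin{lemma}\label{lm-res}
Under {\bf A1} and {\bf A2}:
\begin{enumerate}
\item $\var({\bf a}^\T{\bf q})\le C\|{\bf a}\|^2/K$ for every deterministic
${\bf a}\in\RR^N$;
\item $1/\EE\tilde{\bf q}={\bf 1}+{\bf V}^\T\EE{\bf q}+\OO(1/K)$ and
$1/\EE{\bf q}={\bf 1}+{\bf V}\,\EE\tilde{\bf q}+\OO(1/K)$.
\end{enumerate}
\end{lemma}
\medskip

The last lemma concerns quadratic forms. Let ${\bf w}=[w_1,\ldots,w_N]^\T$
consist of independent copies of $W$, and let ${\bf B}=[b_{nj}]$ be
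deterministic and Hermitian. By {\bf A1}, the variables $|w_n|^2-1$ and
$\bar w_nw_j$ ($n\ne j$) are centered and pairwise orthogonal. Thus
$\EE\,{\bf w}^*{\bf Bw}=\tr{\bf B}$ and
\begin{equation}\label{eq-qf}
\var({\bf w}^*{\bf Bw})=\tr{\bf B}^2+(\kappa-2)\sum_nb_{nn}^2
\le\kappa\tr{\bf B}^2 .
\end{equation}
Write $v({\bf B})$ for this variance divided by $K$. With $\omega=1+|W|^2$, put
\[
\varepsilon_K=\EE\big[\omega^2\min(1,\omega/\sqrt K)\big].
\]
Then $\varepsilon_K\ge K^{-1/2}$, and $\varepsilon_K\to0$ by dominated
convergence.

\begin{lemma}\label{lm-stein}
Assume {\bf A1} and $\|{\bf B}\|\le\sigma_{\max}^2$, and let
$Z=({\bf w}^*{\bf Bw}-\tr{\bf B})/\sqrt K$. If $f:\RR\to\CC$ has a
$1$-Lipschitz derivative with $|f'|\le1$, then
\[
\big|\EE[Zf(Z)-v({\bf B})f'(Z)]\big|\le C\varepsilon_K .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{th-clt}--(\ref{th-bounds})}

Let ${\bf d}\in\RR^N$ be the diagonal of ${\bf D}_0$, and let
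${\bf z}={\bf Td}$. The definitions and \eqref{eq-m} give
\[
{\bs\Delta}^{-1}=\widetilde{\bf T}^2,\qquad
{\bf A}=\widetilde{\bf T}^2{\bf V}^\T{\bf T}^2{\bf V}
=\widetilde{\bf T}\,{\bf P}^\T{\bf P}\,\widetilde{\bf T}^{-1},\qquad
\widetilde{\bf T}{\bf g}={\bf P}^\T{\bf z}.
\]
By \eqref{eq-gap}, ${\bf I}-{\bf A}$ is invertible, and
\begin{align}
K\Theta_K^2&={\bf z}^\T{\bf P}({\bf I}-{\bf P}^\T{\bf P})^{-1}{\bf P}^\T{\bf z}
+(\kappa-1)\|{\bf z}\|^2\label{eq-theta1}\\
&={\bf d}^\T{\bf Ld}+(\kappa-2)\sum_nd_n^2t_n^2.\label{eq-theta2}
\end{align}
The second line uses
$({\bf I}-{\bf PP}^\T)^{-1}
={\bf I}+{\bf P}({\bf I}-{\bf P}^\T{\bf P})^{-1}{\bf P}^\T$.
The eigenvalues of the symmetric matrix $({\bf I}-{\bf P}^\T{\bf P})^{-1}$ lie
in $[1,C]$. So \eqref{eq-theta1} gives $\Theta_K^2\le C$ and, by $m_i\ge c$ and
the Cauchy--Schwarz inequality,
\[
\Theta_K^2\ge\frac{\|\widetilde{\bf T}{\bf g}\|^2+(\kappa-1)\|{\bf z}\|^2}K
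\ge c\Big(\frac1{K^2}\sum_{k=1}^K\tr{\bf D}_0{\bf D}_k\Big)^2
+c(\kappa-1)\Big(\frac1K\tr{\bf D}_0\Big)^2 .
\]
The right-hand side has a positive lower limit by {\bf A3} and {\bf A4}.

\subsection{Proof of Theorem \ref{th-clt}--(\ref{th-cvg})}

Take ${\bf w}=[W_{10},\ldots,W_{N0}]^\T$ and
${\bf B}={\bf D}_0^{1/2}{\bf Q}{\bf D}_0^{1/2}$. They are independent,
$\|{\bf B}\|\le\sigma_{\max}^2$, and
\begin{equation}\label{eq-split}
\sqrt K(\beta_K-\overline\beta_K)=Z+U,\qquad
Z=\frac{{\bf w}^*{\bf Bw}-\tr{\bf B}}{\sqrt K},\qquad
U=\frac{{\bf d}^\T({\bf q}-{\bf t})}{\sqrt K}.
\end{equation}
We assume that $K$ is large and proceed in three steps. The first proves a
resolvent estimate. The second deduces from it that $U$ and
$v({\bf B})-\Theta_K^2$ are negligible. The third identifies the law of $Z$.

\medskip\noindent\emph{Step 1: The deformed resolvent.}
Let ${\bf q}(u)$ be the diagonal of
${\bf Q}(u)=({\bf YY}^*+{\bf I}+u{\bf D}_0)^{-1}$. We claim that for
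$0\le u\le K^{-1/2}$ and every deterministic ${\bf a}\in\RR^N$,
\begin{equation}\label{eq-key}
\EE\big|{\bf a}^\T\big({\bf q}(u)-{\bf t}+u{\bf Ld}\big)\big|^2
\le C\|{\bf a}\|^2/K .
\end{equation}

Put ${\bf R}={\bf I}+u{\bf D}_0$ and ${\bf Y}'={\bf R}^{-1/2}{\bf Y}$. This
matrix satisfies {\bf A2} with the same $\sigma_{\max}$, so Lemma \ref{lm-res}
applies to it. Marking its associated quantities with primes, we have
${\bf V}'={\bf R}^{-1}{\bf V}$ and ${\bf q}'={\bf R}{\bf q}(u)$. The first part
of the lemma gives $\var({\bf a}^\T{\bf q}(u))\le C\|{\bf a}\|^2/K$. The second
part reads
\[
1/\EE\tilde{\bf q}'={\bf 1}+{\bf V}^\T\EE{\bf q}(u)+\OO(1/K),\qquad
1/\EE{\bf q}(u)={\bf 1}+u{\bf d}+{\bf V}\,\EE\tilde{\bf q}'+\OO(1/K).
\]
Thus ${\bf x}=(\EE{\bf q}(u),\EE\tilde{\bf q}')$ meets the hypothesis of Lemma
\ref{lm-stab} with ${\bf e}=(u{\bf d},{\bf 0})+\OO(1/K)$. Since
$\|{\bf e}\|_\infty^2\le C/K$ and $\|{\bf J}^{-1}\|_\infty\le C$, we obtain
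\[
\EE{\bf q}(u)={\bf t}-u{\bf Ld}+\OO(1/K).
\]
The squared mean of the variable in \eqref{eq-key} is therefore at most
$CN\|{\bf a}\|^2/K^2$. Together with the variance bound, this proves the claim.

\medskip\noindent\emph{Step 2: The centering and the variance.}
We use \eqref{eq-key} three times. First, the choice $u=0$, ${\bf a}={\bf d}$
gives
\begin{equation}\label{eq-U}
\EE U^2\le C/K .
\end{equation}
Second, taking $u=0$ and a coordinate vector for ${\bf a}$ gives
\[
\EE|q_n^2-t_n^2|\le2\,\EE|q_n-t_n|\le CK^{-1/2}.
\]
Third, let $u=K^{-1/2}$. The identity
${\bf Q}-{\bf Q}(u)=u{\bf QD}_0{\bf Q}(u)$ shows that
$\|{\bf Q}-{\bf Q}(u)\|\le Cu$, and then that
\begin{align*}
\frac1K\tr{\bf D}_0{\bf QD}_0{\bf Q}
&=\frac{{\bf d}^\T({\bf q}-{\bf q}(u))}{uK}+\OO(u)\\
&=\frac{{\bf d}^\T{\bf Ld}}K+U
-\frac{{\bf d}^\T({\bf q}(u)-{\bf t}+u{\bf Ld})}{\sqrt K}+\OO(u).
\end{align*}
By \eqref{eq-key} and \eqref{eq-U}, the last three terms have $L^2$ norm at
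most $CK^{-1/2}$. Now \eqref{eq-qf} says that
$Kv({\bf B})=\tr{\bf D}_0{\bf QD}_0{\bf Q}+(\kappa-2)\sum_nd_n^2q_n^2$.
Comparing with \eqref{eq-theta2}, we get
\begin{equation}\label{eq-v}
\EE|v({\bf B})-\Theta_K^2|\le CK^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: The Gaussian limit.}
Apply Lemma \ref{lm-stein} conditionally on ${\bf Y}$, and use \eqref{eq-v}.
For every $f$ as in that lemma,
\begin{equation}\label{eq-stein}
\big|\EE[Zf(Z)-\Theta_K^2f'(Z)]\big|\le C\varepsilon_K .
\end{equation}
Let $\varphi(s)=\EE e^{\imath sZ}$. Choosing $f(x)=e^{\imath sx}/(|s|+s^2)$ for
$s\neq0$ yields
$|\varphi'(s)+s\Theta_K^2\varphi(s)|\le C(|s|+s^2)\varepsilon_K$. Integrating
the derivative of $e^{s^2\Theta_K^2/2}\varphi(s)$ from $0$, we find
\[
\big|\varphi(s)-e^{-s^2\Theta_K^2/2}\big|\le C(s^2+|s|^3)\varepsilon_K .
\]
As $\liminf_K\Theta_K>0$, it follows that $\varphi(s/\Theta_K)\to e^{-s^2/2}$
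for every $s$. By L\'evy's continuity theorem,
$Z/\Theta_K\to{\mathcal N}(0,1)$ in distribution. By \eqref{eq-U},
$U/\Theta_K\to0$ in probability. In view of \eqref{eq-split}, Theorem
\ref{th-clt} is proved.

\medskip
\begin{remark}[Mean squared error]
Since $\EE[Z\mid{\bf Y}]=0$, equations \eqref{eq-split}, \eqref{eq-U} and
\eqref{eq-v} also give, under {\bf A1} and {\bf A2} alone,
\[
K\,\EE(\beta_K-\overline\beta_K)^2=\EE\,v({\bf B})+\EE U^2
=\Theta_K^2+\OO(K^{-1/2}).
\]
This is the approximation tested numerically in \cite{KKHN}.
\end{remark}

\appendix

\subsection{Proof of Lemma \ref{lm-stab}}

Let $\lambda\in(0,1]$ be the largest number such that
$\lambda{\bf x}\le{\bf m}$ and $\lambda{\bf m}\le{\bf x}$. One of these
inequalities is an equality at some coordinate $i$. If $\lambda m_i=x_i$, then
$1/m_i=\lambda/x_i$, that is,
\[
1+({\bf Sm})_i=\lambda+\lambda({\bf Sx})_i+\lambda e_i
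\le\lambda+({\bf Sm})_i+\lambda e_i .
\]
If $\lambda x_i=m_i$, then $1/x_i=\lambda/m_i$, that is,
\[
1+({\bf Sx})_i+e_i=\lambda+\lambda({\bf Sm})_i\le\lambda+({\bf Sx})_i .
\]
In both cases $1-\lambda\le\|{\bf e}\|_\infty$. Hence, for every $j$,
\[
|x_j-m_j|\le(1-\lambda)\max(x_j,m_j)\le\|{\bf e}\|_\infty .
\]
Subtracting the equations for ${\bf x}$ and ${\bf m}$ gives
\[
e_j=\frac1{x_j}-\frac1{m_j}+\big({\bf S}({\bf m}-{\bf x})\big)_j
=\big({\bf J}({\bf m}-{\bf x})\big)_j+\frac{(m_j-x_j)^2}{m_j^2x_j}.
\]
Both $1/m_j$ and $1/x_j$ are at most $2+\|{\bf S}\|_\infty$, so the last term
is $\OO(\|{\bf e}\|_\infty^2)$. Multiplying by ${\bf J}^{-1}$ ends the proof.

\subsection{Proof of Lemma \ref{lm-res}}

\emph{Part 1.} We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM} in
the following form. If $X$ is a square integrable function of independent
vectors ${\bf y}_1,\ldots,{\bf y}_K$, and $X_k$ is a square integrable function
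of $({\bf y}_\ell)_{\ell\ne k}$, then $\var X\le\sum_k\EE(X-X_k)^2$.

Let ${\bf y}_k$ be the $k$th column of ${\bf Y}$, let
${\bs\Lambda}=\diag({\bf a})$, and set
\[
{\bf Q}_k=({\bf YY}^*-{\bf y}_k{\bf y}_k^*+{\bf I})^{-1},\qquad
\alpha={\bf y}_k^*{\bf Q}_k{\bf y}_k\ge0,\qquad
\chi={\bf y}_k^*{\bf Q}_k{\bs\Lambda}{\bf Q}_k{\bf y}_k .
\]
The rank-one formula
${\bf Q}={\bf Q}_k-{\bf Q}_k{\bf y}_k{\bf y}_k^*{\bf Q}_k/(1+\alpha)$ and the
identity $({\bf Y}^*{\bf Y}+{\bf I})^{-1}={\bf I}-{\bf Y}^*{\bf QY}$ give
\begin{equation}\label{eq-rankone}
{\bf a}^\T{\bf q}=\tr{\bs\Lambda}{\bf Q}_k-\frac{\chi}{1+\alpha},\qquad
\tilde q_k=\frac1{1+\alpha}.
\end{equation}
Let $\hat\alpha$ and $\hat\chi$ be the expectations of $\alpha$ and $\chi$ with
respect to ${\bf y}_k$ alone. From \eqref{eq-qf} and $\|{\bf Q}_k\|\le1$,
\begin{gather*}
\EE(\alpha-\hat\alpha)^2\le\frac CK,\qquad
\EE(\chi-\hat\chi)^2\le\frac{C\|{\bf a}\|^2}{K^2},\\
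|\hat\chi|=\frac1K|\tr{\bs\Lambda}{\bf Q}_k{\bf D}_k{\bf Q}_k|
\le\frac CK\sum_n|a_n|\le\frac{C\|{\bf a}\|}{\sqrt K}.
\end{gather*}
Take $X={\bf a}^\T{\bf q}$ and
$X_k=\tr{\bs\Lambda}{\bf Q}_k-\hat\chi/(1+\hat\alpha)$. Then
$|X-X_k|\le|\chi-\hat\chi|+|\hat\chi|\,|\alpha-\hat\alpha|$, so that
$\EE(X-X_k)^2\le C\|{\bf a}\|^2/K^2$. Summing over $k$ proves Part 1.

\smallskip
\emph{Part 2.} Every square integrable variable $\zeta\ge1$ satisfies
\begin{equation}\label{eq-means}
0\le\EE\zeta-\frac1{\EE[1/\zeta]}\le\var\zeta .
\end{equation}
Indeed, with $\mu=\EE\zeta$, the number
$\EE[1/\zeta]-1/\mu=\EE[(\zeta-\mu)^2/(\mu^2\zeta)]$ lies between $0$ and
$\mu^{-2}\var\zeta$. Multiplying it by $\mu/\EE[1/\zeta]\le\mu^2$ gives
\eqref{eq-means}.

Now choose for ${\bf a}$ the $k$th column of ${\bf V}$, so that
${\bs\Lambda}={\bf D}_k/K$ and $\hat\alpha=\tr{\bs\Lambda}{\bf Q}_k$. We have
$0\le\chi\le\|{\bs\Lambda}\|\,{\bf y}_k^*{\bf Q}_k^2{\bf y}_k\le C\alpha/K$.
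Hence \eqref{eq-rankone} gives $\hat\alpha={\bf a}^\T{\bf q}+\OO(1/K)$. Using
Part 1, we deduce
\[
\EE\alpha=({\bf V}^\T\EE{\bf q})_k+\OO(1/K),\qquad
\var\alpha=\EE(\alpha-\hat\alpha)^2+\var\hat\alpha\le C/K .
\]
Inequality \eqref{eq-means} with $\zeta=1+\alpha=1/\tilde q_k$ now yields the
first equation of Part 2. The second equation is the first one applied to
${\bf Y}^*$, which follows the same model with the comparable dimensions $N$
and $K$ exchanged.

\subsection{Proof of Lemma \ref{lm-stein}}

Let ${\bf b}$ be the diagonal of ${\bf B}$, let
${\bf B}_\circ={\bf B}-\diag({\bf b})$, and let ${\bf h}={\bf B}_\circ{\bf w}$.
Then $\|{\bf B}_\circ\|\le C$, and $h_n$ is independent of $w_n$. Since
$|h_n|^2$ is a quadratic form in ${\bf w}$ whose matrix has rank at most one
and bounded norm, \eqref{eq-qf} gives $\EE|h_n|^4\le C$.

Denote by $\EE_n$ the expectation with respect to $w_n$ alone. Put
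$Z_n=\EE_nZ$ and
\[
\xi_n=b_{nn}(|w_n|^2-1)+\Re(\bar w_nh_n),\qquad
\eta_n=b_{nn}(|w_n|^2-1)+2\Re(\bar w_nh_n).
\]
We have $Z=K^{-1/2}\sum_n\xi_n$, $Z-Z_n=K^{-1/2}\eta_n$ and $\EE_n\xi_n=0$.
With $\gamma_n=\EE_n[\xi_n\eta_n]$ and $\Gamma=\frac1K\sum_n\gamma_n$, we may
therefore write
\begin{align*}
\EE[Zf(Z)]&=\frac1{\sqrt K}\sum_n\EE\big[\xi_n(f(Z)-f(Z_n))\big]\\
&=\frac1K\sum_n\EE[\gamma_nf'(Z_n)]+r_1
=\EE[\Gamma f'(Z)]+r_1+r_2,
\end{align*}
where $r_1$ comes from the Taylor remainders, and $r_2$ from replacing
$f'(Z_n)$ by $f'(Z)$.

To bound these errors, note that
$|f(x+\delta)-f(x)-\delta f'(x)|\le2|\delta|\min(1,|\delta|)$. Moreover,
$|\xi_n|$ and $|\eta_n|$ are at most $C(1+|w_n|^2)(1+|h_n|)$, where the two
factors are independent. In particular $|\gamma_n|\le C(1+|h_n|)^2$. It follows
that
\begin{align*}
|r_1|&\le\frac2K\sum_n\EE\Big[|\xi_n\eta_n|
\min\Big(1,\frac{|\eta_n|}{\sqrt K}\Big)\Big]
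\le\frac{C\varepsilon_K}K\sum_n\EE(1+|h_n|)^3\le C\varepsilon_K,\\
|r_2|&\le K^{-3/2}\sum_n\EE|\gamma_n\eta_n|\le CK^{-1/2}.
\end{align*}

It remains to compare $\Gamma$ with $v({\bf B})$. Let $\nu=\EE[\bar W|W|^2]$.
Since $\EE W=\EE W^2=0$, we have
$\gamma_n=(\kappa-1)b_{nn}^2+|h_n|^2+3b_{nn}\Re(\nu h_n)$, and so
\[
K\Gamma=(\kappa-1)\|{\bf b}\|^2+{\bf w}^*{\bf B}_\circ^2{\bf w}
+3\Re\big(\nu\,{\bf b}^\T{\bf B}_\circ{\bf w}\big).
\]
The mean of the right-hand side is
$(\kappa-1)\|{\bf b}\|^2+\tr{\bf B}_\circ^2=Kv({\bf B})$. Its two random terms
have variances at most $\kappa\tr{\bf B}_\circ^4\le CK$ and
$9|\nu|^2\|{\bf B}_\circ{\bf b}\|^2\le CK$. Thus
$\EE|\Gamma-v({\bf B})|\le CK^{-1/2}$, and the lemma follows because
$K^{-1/2}\le\varepsilon_K$.

\end{document}
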